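# Optimal hardness of compatibility testing for conditional IQP Born machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional instantaneous quantum polynomial-time (IQP) Born machine can carry its condition in the input state or in the diagonal layer. Diagonal conditioning is exact only if all targets are compatible with one $X$-basis distribution, and it was recently asked how to test this efficiently. We determine the exact approximation threshold of this problem. With unrestricted diagonal layers, every family of $L$ distributions admits a fixed input with mean classical fidelity at least $\tau_L=\pi/4+(1-\pi/4)/L$. For fixed $L\ge2$ and $\epsilon>0$, it is NP-hard to distinguish families that six-body IQP circuits generate exactly from the standard input from families on which every fixed input and all diagonal layers give at most $\tau_L+\epsilon$. This holds with any fixed number of hidden qubits. The targets are specified by cubic polynomials over $\mathbb F_2$, and in both cases an efficient encoder reproduces them exactly. For a single target of this kind and the standard input, training has a threshold at fidelity $\pi/4$. A randomized classical algorithm reaches $\pi/4-\epsilon$ in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{BQP}$, no polynomial-time quantum algorithm reaches $\pi/4+\epsilon$ in the worst case, even when an exact six-body circuit exists.

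## I. Introduction

IQP Born machines generate samples by applying a diagonal unitary between two Hadamard layers, and their parameters can be fitted without a quantum computer [1]. The diagonal unitary changes only phases, so some distributions are out of reach. Kurkin *et al.* showed that $n+1$ hidden qubits restore universality on $n$ bits [2], and Bakó *et al.* showed that $(n-3)/2$ do not [3].

Balló-Gimbernat *et al.* identified the corresponding obstruction for conditional models [4]. They call a target and an $X$-basis distribution *compatible* if one pure state has both. A model with a fixed input needs one $X$-basis distribution compatible with every member of the target family, whereas a condition-dependent input escapes this constraint. Their Proposition 1 gives a two-member family that separates the two approaches, without quantifying the error. They leave open how to test compatibility efficiently. Such a test would tell, before training, whether a family calls for input conditioning.

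Known hardness results concern neighboring problems. Exact optimization of binary phase masks is NP-hard [5]. So are approximate moment matching [6] and the construction of tensor-network Born machines from unnormalized densities [7]. The closest sharp result is due to Briët, Regev, and Saket: the $L_2\to L_1$ norm of a complex operator is NP-hard to approximate beyond the factor $\sqrt{\pi/4}$ [8]. Their reduction encodes the instance in the operator and optimizes over all unit vectors. In compatibility testing the operator is always the Hadamard transform and all magnitudes are prescribed, so a solution can be hidden only in phases.

In this work, we show that the separation of Ref. [4] can be enlarged to a mean infidelity arbitrarily close to $(1-\pi/4)(1-1/L)$ for $L$ conditions, and no further (Proposition 1 and Theorem 1). Our main result is that it is NP-hard to tell this largest separation from none at all (Sec. IV). The targets have exact classical samplers and easily computed probabilities (Sec. III). The same construction locates the fidelity that efficient training can guarantee on them (Sec. V).

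The proofs use several earlier ideas. Bounding phase-only synthesis by an $L_1$ norm goes back to Wyrowski [9], and our lower bound on the fidelity follows from Sawa's inequality [10]. As in Ref. [8], the constant $\pi/4$ arises from a central limit theorem. Our moment calculation is a weighted version of that of Dalzell *et al.* for random cubic polynomials [11]. We represent assignments by pseudo-moments over $\mathbb F_2$, following Khot and Saket [12] and Guruswami, Ren, and Tang [13]. The new ingredient is a cubic map built from a formula. Any satisfying assignment partitions its entire graph into affine subspaces. If there is no such assignment, the map is generic on every small subspace.

## II. Approximate compatibility

We describe a state entering the last Hadamard layer by a function $f:\mathbb F_2^n\to\mathbb C$ with $\mathbb E|f|^2=1$, where averages over bit strings are uniform. Its output amplitudes are

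$$\hat f(x)=\mathbb E_z f(z)\chi_x(z),\qquad \chi_x(z)=(-1)^{x\cdot z}.$$

A fixed pure input determines a reference state $\psi$, with $\psi=1$ for the standard input $|0\rangle^{\otimes n}$. An unrestricted diagonal layer produces exactly the functions $f$ with $|f|=|\psi|$. With $h$ hidden qubits, these functions have $n+h$ arguments and the visible distribution is $q(x)=\sum_{x'}|\hat f(x,x')|^2$. An IQP circuit is *$b$-body* if its Pauli-$Z$ generators have weight at most $b$.

We measure accuracy by the classical fidelity and the total variation distance,

$$F(p,q)=\Big(\sum_x\sqrt{p(x)q(x)}\Big)^2,\qquad \operatorname{TVD}(p,q)=1-\sum_x\min\{p(x),q(x)\}.$$

For a family $p_1,\dots,p_L$, diagonal conditioning uses one input and one diagonal layer per condition $c$, and we average both measures over $c$. Without hidden qubits, mean fidelity one is attainable exactly when the family has a common compatible $X$-basis distribution. Throughout,

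$$\kappa=\frac{\sqrt\pi}{2},\qquad \tau_L=\frac\pi4+\frac{1-\pi/4}{L}.$$

**Proposition 1.** *Allow unrestricted diagonal layers and no hidden qubits. (i) The standard input reaches fidelity at least $\pi/4$ on every distribution. (ii) For every family of $L$ distributions, some fixed input reaches mean fidelity at least $\tau_L$.*

Appendix A obtains both bounds by giving the target amplitudes random phases.

## III. Target distribution families

Let $G=\mathbb F_2^{k+d}$, and let $P$ be a list of polynomials $G\to\mathbb F_2$ of degree at most three, given by their coefficients. Write

$$\Gamma(u)=(u,P(u)),\qquad S=\Gamma(G).$$

The *cubic target of excess $d$* defined by $P$ is the uniform distribution $p$ on $S\times\mathbb F_2^k$. A sample consists of a random string $u$, the values $P(u)$, and $k$ further random bits. Every nonzero probability equals $2^{-2k-d}$.

The associated family uses $L$ registers. At condition $c$, the target $p_c$ has a sample from $p$ in register $c$ and zeros elsewhere.

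For fixed $d$, input conditioning reproduces every such family efficiently. Write $u=(j,v)$ with $j\in\mathbb F_2^k$ and $v\in\mathbb F_2^d$. In register $c$, take the reference state

$$\psi(z,j)=2^{-d/2}\sum_{v}\chi_{\Gamma(j,v)}(z), \tag{1}$$

and use the standard input elsewhere. The nonzero Fourier coefficients of Eq. (1) are

$$\hat\psi(\Gamma(j,v),y)=2^{-k-d/2}(-1)^{j\cdot y}.$$

The output is therefore $p_c$ when the shared IQP unitary is the identity. Polynomially many Hadamard gates, CZ gates, and NOT gates with at most three controls prepare this input.

The encoder also supports the sampling-and-ratio interface that Ref. [4] requires for classical training. Each reference amplitude is proportional to a sum of $2^d$ signs. The variable $j$ is uniform under $|\psi|^2$. Given $j$, the state is a sum of $2^d$ product states, so $z$ can be sampled bit by bit from computable marginals.

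## IV. Hardness of testing compatibility

**Theorem 1.** *Fix $\epsilon>0$, $L\ge2$, and $h\ge0$. There are a constant $d$ and a deterministic polynomial-time map from 3-CNF formulas to cubic targets $p$ of excess $d$ with the following properties.*

*(i) If the formula is satisfiable, then $p$ and every $p_c$ are exact outputs of six-body IQP circuits on the standard input, without hidden qubits.*

*(ii) Suppose it is unsatisfiable, and allow unrestricted diagonal layers and $h$ hidden qubits. On the family $p_1,\dots,p_L$, every fixed pure input has mean fidelity at most $\tau_L+\epsilon$ and mean TVD at least $1-\tau_L-\epsilon$. On $p$, the standard input has fidelity at most $\pi/4+\epsilon$ and TVD at least $1-\pi/4-\epsilon$.*

By Proposition 1, neither fidelity constant can be lowered. Since Eq. (1) is exact in both cases, part (ii) also gives efficient encoders that approach the largest possible separation from diagonal conditioning.

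The proof contrasts two properties of $\Gamma$. We say that $\Gamma$ *splits* if it is affine on every coset of some $d$-dimensional subspace of $G$. We call it *$s$-generic* if, on every subspace $U\subseteq G$ of dimension at most $s$, its coordinates span all polynomials of degree at most three on $U$.

**Lemma 1.** *If $d$ is even and $\Gamma$ splits, then a six-body IQP circuit generates $p$ exactly from the standard input.*

**Lemma 2.** *For every $\eta>0$ there are $s$ and $\delta>0$ such that every $s$-generic $\Gamma$ and every $a\in\mathbb C^G$ satisfy*

$$\mathbb E_z\Big|\sum_u a_u\chi_{\Gamma(u)}(z)\Big|\le(\kappa+\eta)\|a\|_2+\frac{\|a\|_\infty}{\delta}.$$

**Lemma 3.** *For fixed $s,d\ge1$, a deterministic polynomial-time algorithm maps a 3-CNF formula to a cubic target of excess $d$. Its map $\Gamma$ splits if the formula is satisfiable and is $s$-generic otherwise.*

The $k$ extra bits explain how these lemmas fit together. They divide the state into $2^k$ branches, which must cover the $2^{k+d}$ points of $S$ evenly. A branch of unit norm must therefore spread over at least $2^d$ points. On an affine subspace of that size, suitable signs give a function of constant modulus. On a generic graph, every sufficiently spread choice of coefficients gives an approximately Gaussian function. Appendix B proves the lemmas and Appendix C the theorem.

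## V. A threshold for training

A learner might hope to avoid the decision problem by assuming that its ansatz contains the target. This assumption does not move the threshold.

**Theorem 2.** *Fix $\epsilon>0$ and consider IQP circuits on the standard input.*

*(i) For every fixed $d$, there is a randomized classical polynomial-time algorithm that takes any cubic target of excess $d$ and, with probability at least $2/3$, returns a circuit of fidelity at least $\pi/4-\epsilon$. The circuit has no hidden qubits, and the weight of its generators is bounded in terms of $d$ and $\epsilon$.*

*(ii) For every fixed $h$, there is a $d$ for which the following task has no polynomial-time quantum algorithm unless $\mathrm{NP}\subseteq\mathrm{BQP}$. Given a cubic target of excess $d$ that some six-body IQP circuit generates exactly, return, with probability at least $2/3$, a circuit of fidelity at least $\pi/4+\epsilon$. The circuit may use $h$ hidden qubits and generators of any weight.*

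Appendix D proves both parts. The algorithm in (ii) receives $P$ and can generate its own data, so the bound covers sample-based training with any loss function and initialization.

## VI. Discussion

The hardness in Theorem 1 does not come from evaluating the target or from exponentially large diagonal layers. In the satisfiable case, the known ansatz with all generators of weight at most six suffices, and only its angles depend on the assignment. In the unsatisfiable case, adding every other generator still leaves the fidelity within $\epsilon$ of the bound that random phases guarantee.

The results are worst-case statements about targets given by polynomials, and the exponent of the reduction depends on $\epsilon$. They do not settle the threshold for two-body circuits or for targets given as full probability tables. They also give no lower bound on the maximum mean discrepancy, which can be small between distributions of low fidelity. Proposition 1 is an existence statement for general targets, and Theorem 2(i) makes its first part efficient only for cubic targets of fixed excess.

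## VII. Conclusions and outlook

The $X$-basis obstruction costs diagonal conditioning at most $(1-\pi/4)(1-1/L)$ in mean fidelity. Families with efficient encoders approach this cost, yet distinguishing them from exactly compatible families is NP-hard. Unless $\mathrm P=\mathrm{NP}$, an efficient compatibility test must therefore use more than efficient sampling and probability evaluation. Permutation-invariant targets, such as those studied in Ref. [4], are a natural class in which to look for one.

## Appendix A: Proof of Proposition 1

Sawa's inequality [10] states that, for complex $a_x$ and independent uniform angles $\theta_x$,

$$\mathbb E_\theta\Big|\sum_x a_xe^{i\theta_x}\Big|\ge\kappa\|a\|_2. \tag{A1}$$

Suppose $|\hat g|^2=p$, and choose $f=|\psi|\,g/|g|$, with an arbitrary phase where $g=0$. By Parseval's identity,

$$\sqrt{F(p,q)}\ge|\mathbb E\,\bar gf|=\mathbb E|\psi||g|. \tag{A2}$$

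*Part (i).* Take $g=\sum_x\sqrt{p(x)}e^{i\theta_x}\chi_x$. Applying Eq. (A1) at each point shows that some choice of angles has $\mathbb E|g|\ge\kappa$. Now use Eq. (A2) with $\psi=1$. ∎

*Part (ii).* Construct $g_1,\dots,g_L$ in this way with independent angles, and put $R=\sum_c|g_c|$. For $c\ne c'$, the average of $|g_c||g_{c'}|$ over the angles is at least $\kappa^2$ at every point. Some choice therefore satisfies

$$\mathbb ER^2\ge L+L(L-1)\kappa^2=L^2\tau_L.$$

With $\psi=R/\sqrt{\mathbb ER^2}$, Eq. (A2) shows that the mean of $\sqrt{F(p_c,q_c)}$ is at least $\sqrt{\tau_L}$. Convexity of the square gives the claim. ∎

## Appendix B: Proofs of the lemmas

### 1. Proof of Lemma 1

Let $\Gamma$ be affine on the cosets of $V=\operatorname{span}(v_1,\dots,v_d)$. Let $j\mapsto u_j$ be a linear bijection from $\mathbb F_2^k$ onto a complement of $V$. The vectors

$$\Delta_i(j)=\Gamma(u_j+v_i)+\Gamma(u_j)$$

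have degree at most two in $j$. For each $j$ they are linearly independent, because their first blocks are the $v_i$. Set $f=(-1)^Q$, where

$$Q(z,j)=z\cdot\Gamma(u_j)+\sum_{i=1}^{d/2}\big(z\cdot\Delta_{2i-1}(j)\big)\big(z\cdot\Delta_{2i}(j)\big).$$

The polynomial $Q$ has degree at most six. A monomial on a set $I$ of bits is implemented by $\exp[i\pi\prod_{b\in I}(1-Z_b)/2]$, so $f$ is a six-body diagonal layer.

For bits $a,b$, we have $(-1)^{ab}=\tfrac12[1+(-1)^a+(-1)^b-(-1)^{a+b}]$. Since $\Gamma$ is affine on $u_j+V$, this identity gives

$$f(z,j)=2^{-d/2}\sum_{u\in u_j+V}\pm\chi_{\Gamma(u)}(z).$$

Each $u$ occurs for exactly one $j$. Hence $\hat f(\Gamma(u),y)=\pm2^{-k-d/2}$ for all $u,y$, and $|\hat f|^2=p$. ∎

### 2. Proof of Lemma 2

Write $g=\sum_ua_u\chi_{\Gamma(u)}$ and normalize $\|a\|_2=1$, so that $\mathbb E|g|^2=1$. The bound is immediate if $\|a\|_\infty\ge\delta$. If the lemma failed, there would thus be a sequence of examples with

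$$s\to\infty,\qquad\|a\|_\infty\to0,\qquad\mathbb E|g|>\kappa+\eta.$$

*Tuples that contribute to a moment.* Fix an order $\nu\le s$. A mixed moment of $\operatorname{Re}g$ and $\operatorname{Im}g$ of order $\nu$ is a sum over tuples $(u_1,\dots,u_\nu)$ with $\sum_i\Gamma(u_i)=0$. Each term has modulus at most $\prod_i|a_{u_i}|$.

Call a tuple *even* if every value occurs an even number of times. The even tuples give exactly the corresponding moment of $\sum_ua_u\xi_u$, where the $\xi_u$ are independent uniform signs. We show that the remaining tuples contribute $O_\nu(\|a\|_\infty)$.

To a contributing tuple, associate the binary code

$$W=\{(\ell(u_1),\dots,\ell(u_\nu)):\ \ell:G\to\mathbb F_2\text{ affine}\}.$$

The tuple spans a subspace of dimension at most $s$. By genericity, every polynomial of degree at most three sums to zero over the tuple. Thus

$$\sum_i\alpha_i\beta_i\gamma_i=0\qquad\text{for all }\alpha,\beta,\gamma\in W. \tag{B1}$$

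Since $W$ contains the all-ones vector, $W\subseteq W^\perp$.

If $2\dim W=\nu$, then $W=W^\perp$, and Eq. (B1) shows that $W$ is closed under coordinatewise products. The indicator of any point $u\in G$ is a product of affine functions. The indicator of $\{i:u_i=u\}$ therefore lies in $W$ and has even weight, so the tuple is even. Every remaining tuple consequently has $\nu-2\dim W\ge1$.

*Contribution of one code.* Fix $W\subseteq W^\perp$ and choose a set $I$ of $\dim W$ positions onto which $W$ projects bijectively. A codeword supported in $I$ is orthogonal to all of $\mathbb F_2^I$ and hence vanishes. So $W$ projects injectively onto the complement of $I$, and bijectively onto some subset $I'$ of that complement.

Each coordinate function of $G$ yields a codeword of $W$. A tuple with code $W$ is therefore determined by its entries in $I$, and also by those in $I'$. Summing over these tuples, Cauchy–Schwarz gives

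$$\sum\prod_{i}|a_{u_i}|\le\|a\|_\infty^{\nu-2\dim W}\Big(\sum\prod_{i\in I}|a_{u_i}|^2\Big)^{1/2}\Big(\sum\prod_{i\in I'}|a_{u_i}|^2\Big)^{1/2}\le\|a\|_\infty^{\nu-2\dim W}.$$

The number of codes depends only on $\nu$, which proves the error bound.

*Gaussian limit.* View the $a_u$ as vectors in $\mathbb R^2$ and pass to a subsequence along which $\sum_ua_ua_u^{\mathsf T}$ converges. Its limit has eigenvalues $\rho$ and $1-\rho$. The cumulants of $\sum_ua_u\xi_u$ of order $\nu\ge3$ are $O_\nu(\|a\|_\infty^{\nu-2})$. All moments of $g$ thus converge to those of the centered Gaussian with this covariance.

The method of moments gives convergence in distribution, and $\mathbb E|g|^2=1$ makes $|g|$ uniformly integrable. Hence

$$\mathbb E|g|\to\mathbb E\sqrt{\rho\zeta_1^2+(1-\rho)\zeta_2^2}$$

for independent standard normal variables $\zeta_1,\zeta_2$. The right side is concave in $\rho$ and symmetric about $\rho=1/2$, where it equals $\kappa$. This is a contradiction. ∎

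### 3. Proof of Lemma 3

*Construction.* Let the formula have $m$ variables, and set $N=3\cdot2^s$ and $D=2N+1$. Write $\mathcal P_e$ for the functions $\mathbb F_2^m\to\mathbb F_2$ of degree at most $e$. For each clause, its *violation indicator* belongs to $\mathcal P_3$ and equals one where the clause is false.

Let $\Lambda$ be the space of linear functionals $\lambda:\mathcal P_D\to\mathbb F_2$ such that

$$\lambda(bf)=0\quad\text{for every violation indicator }b\text{ and every }f\in\mathcal P_{D-3}. \tag{B2}$$

Gaussian elimination finds a basis of $\Lambda$ in polynomial time. Evaluation at a satisfying assignment is a nonzero element of $\Lambda$. If $\Lambda=0$, the formula is therefore unsatisfiable, and we output the $s$-generic target with $k=0$ in which $P$ lists all monomials of degree at most three. Assume from now on that $\Lambda\ne0$.

A *cell* is a subset of $\mathbb F_2^m$ defined by at most $D$ affine equations, each involving at most $N^2$ variables. There are polynomially many cells. Their indicators lie in $\mathcal P_D$, and we write $\lambda(C)=\lambda(\mathbf 1_C)$.

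Take $G=\Lambda^d$, with elements $u=(\lambda_1,\dots,\lambda_d)$, so that $k=d(\dim\Lambda-1)$. Let $P(u)$ list all products

$$\lambda_{i_1}(C_1)\cdots\lambda_{i_t}(C_t),\qquad 0\le t\le3, \tag{B3}$$

with arbitrary indices $i_1,\dots,i_t$ and *pairwise disjoint* cells. Disjointness is decided by linear algebra, so $P$ is computable in polynomial time.

*Satisfiable formulas.* Let $\operatorname{ev}_w$ be evaluation at a satisfying assignment $w$, and take

$$V=\{(v_1\operatorname{ev}_w,\dots,v_d\operatorname{ev}_w):v\in\mathbb F_2^d\}.$$

Translation by an element of $V$ adds $v_i\mathbf 1_C(w)$ to $\lambda_i(C)$. At most one cell in Eq. (B3) contains $w$, so at most one factor changes. Every product is thus affine in $v$, and $\Gamma$ splits.

*Unsatisfiable formulas.* Let $R\subseteq\mathbb F_2^m$ be given by a list of $e\le N$ affine equations. We say that $\lambda$ *survives on $R$* if $\lambda(\mathbf 1_Rf)=1$ for some $f\in\mathcal P_{D-e}$.

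Suppose $e\le N-1$ and $\lambda\in\Lambda$ survives on $R$. Define

$$Z=\{\ell\in\mathcal P_1:\ \lambda(\mathbf 1_R\,\ell f)=0\text{ for all }f\in\mathcal P_{D-e-1}\},$$

and let $Z'$ be the space of linear parts of its elements. We claim that $Z'$ has codimension at least $N$ among the linear forms.

Suppose instead that its codimension is $r\le N-1$. Choose $\ell_1,\dots,\ell_{m-r}\in Z$ with independent linear parts. Their common zero set $E$ is an affine subspace of dimension $r$. Extend the $\ell_i$ to affine coordinates. Expanding in these coordinates shows that any $f\in\mathcal P_{D-e}$ vanishing on $E$ has the form $\sum_i\ell_if_i$ with $f_i\in\mathcal P_{D-e-1}$. Hence $\lambda(\mathbf 1_Rf)$ depends only on the restriction of $f\in\mathcal P_{D-e}$ to $E$.

For $w\in E$, choose $\delta_w\in\mathcal P_r$ whose restriction to $E$ is the indicator of $w$. Since the formula is unsatisfiable, some violation indicator $b_w$ has $b_w(w)=1$. Every $f\in\mathcal P_{D-e}$ agrees on $E$ with

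$$\sum_{w\in E}f(w)\,\delta_wb_w.$$

Because $e+r\le D-3$, this sum lies in $\mathcal P_{D-e}$, and Eq. (B2) gives $\lambda(\mathbf 1_R\delta_wb_w)=0$. So $\lambda$ does not survive on $R$. This contradiction proves the claim.

*Disjoint cells.* We next show that any nonzero $\lambda^{(1)},\dots,\lambda^{(N)}\in\Lambda$, with repetitions allowed, admit pairwise disjoint cells satisfying

$$\lambda^{(i)}(C_i)=1,\qquad i=1,\dots,N. \tag{B4}$$

All $N$ functionals survive on $R_0=\mathbb F_2^m$. Suppose they survive on $R_e$, given by $e\le N-1$ equations. By the claim, for each functional we can choose $N$ variables whose coordinate forms are independent modulo its space $Z'$. A uniformly random linear form in the at most $N^2$ chosen variables lies in each of these spaces with probability at most $2^{-N}$. Since $N2^{-N}<1$, some form $\ell$ avoids them all.

Neither $\ell$ nor $\ell+1$ then lies in any of the spaces $Z$. Every functional therefore survives on both $R_e\cap\{\ell=1\}$ and $R_{e+1}=R_e\cap\{\ell=0\}$. By linearity, some monomial $f$ of degree at most $D-e-1$ has $\lambda^{(e+1)}(\mathbf 1_{R_e}\ell f)=1$. Take

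$$C_{e+1}=R_e\cap\{\ell=1\}\cap\{f=1\}.$$

This is a cell disjoint from $R_{e+1}$, which contains all later cells. After $N$ steps we obtain Eq. (B4).

*Genericity.* Let $U\subseteq G$ have dimension at most $s$. For each nonzero $u\in U$, choose an index $i(u)$ at which its component is nonzero, and list that component three times. The list has at most $N$ entries, so Eq. (B4) supplies pairwise disjoint cells $C_{u,\alpha}$, $\alpha\in\{1,2,3\}$.

For each fixed $\alpha$, the linear forms $\lambda_{i(u)}(C_{u,\alpha})$ have trivial common kernel on $U$, so they span its dual. Given a product of at most three linear forms on $U$, expand its $\alpha$th factor in the $\alpha$th spanning set. Every resulting term has the form (B3). Hence $\Gamma$ is $s$-generic. ∎

## Appendix C: Proof of Theorem 1

Assume $\epsilon\le1$, set $\eta=\epsilon/11$, and take $s,\delta$ from Lemma 2. Choose an even $d\ge2$ with $2^{h-d}\le(\eta\delta)^2$ and apply Lemma 3.

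*Part (i).* Use the circuit of Lemma 1 in register $c$ and the identity elsewhere. ∎

*Part (ii).* Let $f_c$, with $|f_c|=|\psi|$, produce the visible distribution $q_c$. Fix functions $0\le r_c\le p_c$ and put

$$\mu_c=\sum_xr_c(x),\qquad B_c=\sum_x\sqrt{r_c(x)q_c(x)}.$$

Define $g_c$ by taking $\hat g_c(x,\cdot)$ to be the vector of squared norm $r_c(x)$ in the direction of $\hat f_c(x,\cdot)$. The direction is arbitrary if $q_c(x)=0$. Then

$$\mathbb E|g_c|^2=\mu_c,\qquad B_c=\mathbb E\,\bar g_cf_c\le\mathbb E|\psi||g_c|. \tag{C1}$$

*One condition.* By the support of $p_c$, the function $g_c$ depends only on the variables $(z,j)$ of register $c$ and the hidden variables $t$. It has the form

$$g_c(z,j,t)=\sum_ua_u(j,t)\chi_{\Gamma(u)}(z).$$

Parseval's identity gives $\mathbb E_{j,t}|a_u(j,t)|^2\le2^{-k-d}$. There are $2^{k+h}$ pairs $(j,t)$, so $|a_u(j,t)|^2\le2^{h-d}\le(\eta\delta)^2$.

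Put $m_c(t)=\mathbb E_{z,j}|g_c|$. Lemma 2 and Jensen's inequality give $m_c(t)\le(\kappa+\eta)(\mathbb E_{z,j}|g_c|^2)^{1/2}+\eta$, and hence

$$(\mathbb E_tm_c^2)^{1/2}\le\kappa\sqrt{\mu_c}+2\eta. \tag{C2}$$

*Standard input.* For the single target $p$ and $\psi=1$, Eqs. (C1) and (C2) give $B\le\kappa\sqrt\mu+2\eta$. Taking $r=p$ yields $F\le\pi/4+8\eta$. Taking $r=\min(p,q)$ gives $B\ge\mu=1-\operatorname{TVD}$. The TVD bound follows from

$$\mu\le\kappa\sqrt\mu+2\eta\quad\Longrightarrow\quad\mu\le(\kappa+2\eta/\kappa)^2\le\pi/4+10\eta. \tag{C3}$$

*Arbitrary fixed input.* Given $t$, different $g_c$ depend on disjoint variables. For $c\ne c'$, Eq. (C2) therefore implies

$$\mathbb E|g_c||g_{c'}|=\mathbb E_tm_cm_{c'}\le\kappa^2\sqrt{\mu_c\mu_{c'}}+8\eta.$$

For weights $b_c\ge0$, Eq. (C1), Cauchy–Schwarz, and $1+(L-1)\kappa^2=L\tau_L$ now give

$$\Big(\sum_cb_cB_c\Big)^2\le\mathbb E\Big(\sum_cb_c|g_c|\Big)^2\le L\sum_cb_c^2(\tau_L\mu_c+8\eta).$$

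With $r_c=p_c$ and $b_c=B_c$, this bounds the mean fidelity by $\tau_L+8\eta$. With $r_c=\min(p_c,q_c)$ and $b_c=1$, it shows that the mean $\bar\mu$ of the $\mu_c$ satisfies $\bar\mu^2\le\tau_L\bar\mu+8\eta$. Since $\tau_L\ge\pi/4$, we obtain $\bar\mu\le\tau_L+11\eta$, which is the TVD bound. ∎

## Appendix D: Proof of Theorem 2

Assume $\epsilon\le1$.

*Part (i).* Insert $2^d$ angles into Eq. (1):

$$g_\theta(z,j)=2^{-d/2}\sum_ve^{i\theta_v}\chi_{\Gamma(j,v)}(z).$$

Every choice has $|\hat g_\theta|^2=p$, and by Eq. (A1) some choice has $\mathbb E|g_\theta|\ge\kappa$. These functions are bounded and Lipschitz in $\theta$, with constants depending only on $d$. Searching a constant-size grid and estimating averages by sampling therefore finds, with probability at least $2/3$, angles with $\mathbb E|g_\theta|\ge\kappa-\epsilon/4$.

The argument of $g_\theta$ is a fixed function of $2^d$ signs. Expanding it in products of those signs gives

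$$\arg g_\theta=\sum_{T\subseteq\mathbb F_2^d}\beta_T(-1)^{Q_T},\qquad Q_T=\sum_{v\in T}z\cdot\Gamma(j,v),$$

where each $Q_T$ has degree at most four. Round the $\beta_T$ to multiples of $2\pi/2^b$ and let $f$ be the resulting phase function. For a large enough constant $b$, it is uniformly within $\epsilon/4$ of $e^{i\arg g_\theta}$. Thus $\sqrt F\ge|\mathbb E\,\bar g_\theta f|\ge\kappa-\epsilon/2$, and $F\ge\pi/4-\epsilon$.

If $Q_T$ is a sum of monomials $M_i$, then $(-1)^{Q_T}=\prod_i(1-2M_i)$ over the integers. Modulo $2^b$, only products of fewer than $b$ monomials remain. Hence $f$ is a $4b$-body diagonal layer, computable in polynomial time. ∎

*Part (ii).* Set $\eta=\epsilon/14$ and take $s,\delta$ from Lemma 2. Choose an integer $M\ge(\eta\delta)^{-2}$ and an even $d$ with $2^d\ge2^hM/\eta^3$. Given a formula, run the supposed training algorithm on the target from Lemma 3. Reject if it fails to return a circuit within its time bound.

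*A test of the returned circuit.* Let $f(z,J)$ be its phase function, where $J=(j,t)$ includes the hidden variables. For fixed $J$, the function $f_J=f(\cdot,J)$ is an IQP layer, so a quantum computer can sample $q_J=|\hat f_J|^2$ repeatedly.

Draw $J$ uniformly, then draw $x$ and $M$ further independent samples from $q_J$. Accept if $x\in S$ and none of the further samples equals $x$. The acceptance probability is $A=\mathbb E_JA_J$, where

$$A_J=\sum_{x\in S}q_J(x)(1-q_J(x))^M.$$

*Unsatisfiable formulas.* Define $\hat g(x)=\mathbf 1_S(x)\hat f_J(x)(1-q_J(x))^M$. Then

$$A_J=\mathbb E\,\bar gf_J\le\mathbb E|g|,\qquad\mathbb E|g|^2\le A_J,\qquad\|\hat g\|_\infty^2\le1/M.$$

Lemma 2 gives $A_J\le\kappa\sqrt{A_J}+2\eta$. By Eq. (C3), every circuit has $A\le\pi/4+10\eta$.

*Satisfiable formulas.* By Lemma 1 the target meets the promise, so with probability at least $2/3$ the returned circuit has $F\ge\pi/4+14\eta$. Its marginal on the block containing $\Gamma(u)$ is $\bar q=\mathbb E_Jq_J$.

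Let $X$ be the set of $x$ with $q_J(x)>\eta/M$ for some $J$. Then $|X|\le2^{k+h}M/\eta\le\eta^2|S|$. Taking marginals cannot decrease fidelity, so Cauchy–Schwarz gives

$$\sqrt F\le\sum_{x\in S}\sqrt{\bar q(x)/|S|}\le\eta+\sqrt{\bar q(S\setminus X)}.$$

Outside $X$ we have $(1-q_J(x))^M\ge1-\eta$. Therefore

$$A\ge(1-\eta)\,\bar q(S\setminus X)\ge F-3\eta\ge\pi/4+11\eta.$$

The two cases differ by the constant $\eta$. Estimating $A$, and repeating the training a constant number of times, decides satisfiability with bounded error. Hence $\mathrm{NP}\subseteq\mathrm{BQP}$. ∎
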